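\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\best}{\operatorname{best}}

\title{Local Sufficiency for Partial Strategyproofness\\ on Restricted Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mennle and Seuken (2020) proved that, on the unrestricted preference domain, $r$-partial strategyproofness against swaps implies $r^2$-partial strategyproofness. We ask for which domains of strict preferences, and for which notions of a local misreport, a guarantee of this kind exists. For $m\geq 3$ objects and any $r\in(0,1/2)$, we give a complete answer: a guarantee exists if and only if the local misreports include all \emph{critical pairs} of the domain, which are defined by a betweenness relation on preference orders. The same condition characterizes local sufficiency for lexicographic dominance-strategyproofness. When it holds, $r$-local partial strategyproofness implies $(r^{m-1}/2)$-partial strategyproofness for every $r\in(0,1]$, and the factor $1/2$ can be dropped if the local misreports are swaps. For $m\geq4$, the exponent $m-1$ is the best that holds across domains, even for swaps.
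\end{abstract}

\noindent\textbf{Keywords:} Assignment, Partial Strategyproofness, Lexicographic Dominance, Local Sufficiency, Domain Restrictions, Betweenness

\medskip
\noindent\textbf{JEL:} C79, D47, D71

\section{Introduction}

A random assignment mechanism is \emph{$r$-partially strategyproof} if truthful reporting is optimal for every agent whose normalized utility falls by at least the factor $r$ from each object to the next (Mennle and Seuken, 2021). For $r=1$ this is strategyproofness with respect to stochastic dominance (SD). As $r$ tends to $0$, it becomes strategyproofness with respect to lexicographic dominance (LD). Mennle and Seuken (2020) showed that the property can be certified locally at a moderate cost: if no such agent gains by swapping two consecutive objects, then the mechanism is $r^2$-partially strategyproof.

Their theorem assumes that every preference order can be reported. A designer who restricts the admissible orders removes opportunities to manipulate, but also removes the intermediate reports that link local constraints to global ones. This raises two questions. Which misreports must be checked on a given domain to obtain any global guarantee? And when a guarantee exists, is squaring the bound still the worst that can happen?

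The answer to the first question rests on a notion of betweenness. An order $Q$ is \emph{between} $P$ and $P'$ if, from every set of objects, $Q$ chooses what $P$ chooses or what $P'$ chooses. Two admissible orders form a \emph{critical pair} if no third admissible order is between them. For $m\geq3$ objects and any $r<1/2$, we prove that a collection of constraints yields a global guarantee exactly when it contains all critical pairs. The same condition is necessary and sufficient for local LD-strategyproofness to imply LD-strategyproofness. Thus, every domain has a unique smallest sufficient collection of LD-constraints.

The answer to the second question is no. The critical pairs always guarantee the bound $r^{m-1}/2$, and they guarantee $r^{m-1}$ if all of them are swaps. However, for each $m\geq4$ there is a domain of the latter kind on which $r^{m-1}$ is optimal up to a factor $1+O(r^2)$. The exponent $2$ persists on domains that are closed under betweenness, such as the single-dipped domain.

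Carroll (2012) proved that swaps suffice for SD-strategyproofness on many domains, including the single-peaked one. Sufficient conditions on the domain were given by Sato (2013) for deterministic mechanisms and by Cho (2016) for random mechanisms. Cho's paper is the closest to our first result, since it covers LD (his downward lexicographic extension). Kumar et al.\ (2021) allowed arbitrary neighborhood graphs, a framework that we adopt. They characterized local sufficiency for deterministic mechanisms and showed that it does not imply local sufficiency for random mechanisms under SD. Kumar and Roy (2025) study directed neighborhoods when outcomes are lexicographically ranked bundles. Panda et al.\ (2025) review this literature, including work of Cho and Park on directed networks. To our knowledge, no necessary and sufficient condition was previously known for LD-strategyproofness of random mechanisms, and no local-to-global bound was known for partial strategyproofness on restricted domains.

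\section{Formal Model}

A \emph{setting} $(N,M,q)$ has $n$ agents, $m$ objects, and positive integer capacities with $n\leq\sum_{j\in M}q_j$. We assume $m\geq3$ throughout. An \emph{assignment} is a nonnegative $n\times m$ matrix whose rows sum to $1$ and whose $j$th column sums to at most $q_j$. Row $i$ is the lottery of agent $i$.

For a strict preference order $P$ on $M$, we write $a\succ_P b$ if $a$ is preferred to $b$, and $a\succeq_P b$ if $a\succ_Pb$ or $a=b$. The position of $a$ is $\rank_P(a)\in\{1,\ldots,m\}$, with rank $1$ for the first choice. The most preferred object in a nonempty set $S$ is $\best_P(S)$. The \emph{tail} of $a$ is $T_P(a)=\{j\in M: a\succeq_P j\}$.

A \emph{domain} $\D$ is a nonempty set of strict preference orders. A \emph{mechanism} $\varphi$ maps each profile in $\D^N$ to an assignment, and $\varphi_i(P,P_{-i})$ is the lottery of agent $i$ when $i$ reports $P$ and the others report $P_{-i}$. We impose no efficiency or fairness requirements.

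A \emph{neighborhood relation} $E$ is any set of ordered pairs of distinct orders in $\D$. We read $(P,P')\in E$ as saying that $P'$ is a local misreport for an agent with true order $P$. The relation need not be symmetric. A pair is a \emph{swap} if its orders differ only by an exchange of two consecutive objects, and the \emph{swap relation} consists of all swaps within $\D$.

\section{Notions of Strategyproofness}

We state the incentive requirements for one pair of orders at a time. A utility function $u:M\to\mathbb{R}_{\geq0}$ is \emph{consistent} with $P$ if it is strictly decreasing along $P$.

\begin{definition}[URBI; Mennle and Seuken, 2021]
For $r\in(0,1]$, a utility function $u$ satisfies \emph{URBI($r$)} if $u(b)-\min u\leq r\,(u(a)-\min u)$ whenever $u(a)>u(b)$.
\end{definition}

A vector in $\mathbb{R}^M$ is \emph{lexicographically nonnegative at $P$} if it is zero or its first nonzero entry in the order $P$ is positive.

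\begin{definition}[Constraints]
Let $P,P'\in\D$, and consider the differences
\[
\Delta=\varphi_i(P,P_{-i})-\varphi_i(P',P_{-i}),\qquad i\in N,\quad P_{-i}\in\D^{N\setminus\{i\}}.
\]
The mechanism $\varphi$ satisfies the \emph{$r$-constraint for $(P,P')$} if $u\cdot\Delta\geq0$ for all these differences and all $u$ that are consistent with $P$ and satisfy URBI($r$). It satisfies the \emph{LD-constraint for $(P,P')$} if all these differences are lexicographically nonnegative at $P$.
\end{definition}

\begin{definition}[Global and Local Strategyproofness]
A mechanism is \emph{$r$-partially strategyproof} if it satisfies the $r$-constraints for all pairs in $\D$, and \emph{partially strategyproof} if this holds for some $r>0$. It is \emph{$r$-locally partially strategyproof} if it satisfies the $r$-constraints for all pairs in $E$. \emph{LD-strategyproofness} and \emph{local LD-strategyproofness} are defined in the same way from the LD-constraints. \emph{(Local) SD-strategyproofness} is the case $r=1$.
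\end{definition}

\section{Local Sufficiency}

Two known results serve as benchmarks. Our proofs do not depend on them.

\begin{fact}[Carroll, 2012; Cho, 2016]\label{fact:limits}
For the swap relation on the unrestricted domain, local SD-strategyproofness implies SD-strategyproofness, and local LD-strategyproofness implies LD-strategyproofness. The first implication also holds on the single-peaked domain.
\end{fact}

\begin{fact}[Mennle and Seuken, 2020]\label{fact:ms}
For the swap relation on the unrestricted domain, $r$-local partial strategyproofness implies $r^2$-partial strategyproofness. If $m\geq4$, no smaller exponent works for all $r$.
\end{fact}

To treat general domains, we need the following notions.

\begin{definition}[Betweenness and Critical Pairs]
An order $Q$ is \emph{between} $P$ and $P'$ if
\begin{equation}\label{eq:between}
\best_Q(S)\in\{\best_P(S),\best_{P'}(S)\}\quad\text{for all nonempty }S\subseteq M.
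\end{equation}
A pair $(P,P')$ of distinct orders in $\D$ is \emph{critical} if no order in $\D\setminus\{P,P'\}$ is between them. The domain is \emph{closed} if it contains every order that is between two of its members.
\end{definition}

It is enough to check \eqref{eq:between} on the tails of $Q$, because $S$ is contained in the tail of $\best_Q(S)$. So the orders between $P$ and $P'$ are those that can be written down from the top by repeatedly taking the best remaining object under either $P$ or $P'$.\footnote{In combinatorial terms, they are the basic words of the antimatroid generated by $P$ and $P'$; see Korte et al.\ (1991).} Requiring \eqref{eq:between} only for sets of two objects gives the familiar betweenness of Kemeny (1959) and Grandmont (1978), which is weaker. For example, both $acb$ and $bac$ lie between $abc$ and $cba$ in their sense, but of these two only $acb$ satisfies \eqref{eq:between}.

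Every swap is critical, and $(P,P')$ is critical if and only if $(P',P)$ is. Any domain defined by conditions of the form ``$x$ is never the best object in $S$'' is closed. This covers the unrestricted domain, the single-dipped domain, and the set of orders that extend a given partial order.

Our first result identifies the constraints that must be checked.

\begin{theorem}\label{thm:char}
Given a setting, a domain $\D$, a neighborhood relation $E$, and a bound $r\in(0,1/2)$, the following are equivalent:
\begin{enumerate}
\item $E$ contains all critical pairs.
\item Every locally LD-strategyproof mechanism is LD-strategyproof.
\item Every $r$-locally partially strategyproof mechanism is partially strategyproof.
\end{enumerate}
Moreover, for each critical pair there is a mechanism that violates the LD-constraint for this pair and satisfies the $r$-constraints for all other ordered pairs.
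\end{theorem}

The proof is in Appendix \ref{app:char}. Our second result quantifies the guarantee, now for all bounds $r$.

\begin{theorem}\label{thm:bound}
Suppose that $E$ contains all critical pairs, and let $r\in(0,1]$. Every $r$-locally partially strategyproof mechanism is $\rho$-partially strategyproof, where
\begin{enumerate}
\item $\rho=r^{m-1}/(1+r^{m-2})\geq r^{m-1}/2$ in general,
\item $\rho=r^{m-1}$ if all critical pairs are swaps,
\item $\rho=r^2$ if $\D$ is closed.
\end{enumerate}
On a closed domain, all critical pairs are swaps.
\end{theorem}

The proof is in Appendix \ref{app:bound}. Part 3 follows the sequence of swaps used by Mennle and Seuken (2020), and it contains their bound as a special case. Parts 1 and 2 need other arguments, because that sequence may leave the domain.

Together, the two theorems give a dichotomy for each $r<1/2$. Either the local constraints guarantee the global bound $r^{m-1}/2$, however long the paths between orders may be, or they guarantee no positive bound. The theorems also relate the two limit concepts to each other.

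\begin{corollary}\label{cor:ldsd}
Let $E$ be the swap relation on any domain. If local LD-strategyproofness implies LD-strategyproofness, then local SD-strategyproofness implies SD-strategyproofness.
\end{corollary}

Indeed, all critical pairs are then swaps by Theorem \ref{thm:char}, and part 2 of Theorem \ref{thm:bound} applies with $r=1$.

We next show that neither the exponent $m-1$ nor the factor $1/2$ can be improved in general.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}
\item In every setting with $m\geq4$, there is a domain whose critical pairs are all swaps and which has the following property. For each $r\in(0,1/2]$, some mechanism is $r$-locally partially strategyproof for the swap relation, but not $\rho$-partially strategyproof for any $\rho>r^{m-1}/(1-2r^2)$.
\item For every $\rho\in(1/2,1]$ and every setting with sufficiently large even $m$, there are a domain, a relation $E$ containing all critical pairs, and a locally SD-strategyproof mechanism that is not $\rho$-partially strategyproof.
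\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:tight}. On the domain in part 1, swaps suffice for both limit concepts, and yet the bound $r^2$ fails for small $r$. Part 2 shows that Corollary \ref{cor:ldsd} does not extend to arbitrary neighborhood relations.

The converse of Corollary \ref{cor:ldsd} fails on the single-peaked domain. This domain consists of the $2^{m-1}$ orders on $M=\{1,\ldots,m\}$ whose initial segments are all intervals.

\begin{proposition}\label{prop:sp}
On the single-peaked domain:
\begin{enumerate}
\item For every $r\in(0,1)$, some mechanism is $r$-locally partially strategyproof for the swap relation but not LD-strategyproof.
\item The order $1\succ2\succ\cdots\succ m$ forms a critical pair with exactly $2^{m-2}$ orders.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:examples}. By part 1, Carroll's result for this domain has no counterpart at any $r<1$. By part 2, restricting the domain can raise the number of LD-constraints that must be checked for a single true order from $m-1$ to $2^{m-2}$.

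\begin{remark}\label{rem:range}
Some restriction on $r$ is needed in Theorem \ref{thm:char}. Appendix \ref{app:examples} gives an example in which statement 1 fails but statement 3 holds whenever $r^2+r^3>1$, and in particular for $r\geq0.755$. We have not determined the largest range of $r$ on which the equivalence holds. We also do not characterize local sufficiency for SD-strategyproofness.
\end{remark}

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

Write $s=1/r$, and let $\one_j$ be the unit vector of object $j$. For an order $P:j_1\succ\cdots\succ j_m$, let
\[
C_P(r)=\{z\in\mathbb{R}_{\geq0}^M: z(j_{l+1})\leq r\,z(j_l)\text{ for all }l<m\}.
\]
For $1\leq k\leq m-1$, let $w^{P,k}$ be the vector with entries $1,r,\ldots,r^{k-1},0,\ldots,0$ along $P$. Let $K_P(r)$ be the convex cone of zero-sum vectors $\Delta$ whose \emph{partial sums}
\[
w^{P,k}\cdot\Delta=\sum_{l=1}^k r^{l-1}\Delta(j_l),\qquad k=1,\ldots,m-1,
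\]
are all nonnegative. The first claim is essentially the partial dominance criterion of Mennle and Seuken (2021).

\begin{claim}\label{cl:cone}
For a zero-sum vector $\Delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta\in K_P(r)$;
\item[(ii)] $z\cdot\Delta\geq0$ for all $z\in C_P(r)$;
\item[(iii)] $u\cdot\Delta\geq0$ for all $u$ that are consistent with $P$ and satisfy URBI($r$).
\end{enumerate}
Furthermore, $\Delta$ is lexicographically nonnegative at $P$ if it lies in $K_P(r)$ for some $r>0$. Conversely, a lexicographically nonnegative $\Delta$ lies in $K_P(r)$ for all sufficiently small $r$.
\end{claim}

\begin{proof}
Adding a constant to $z$ does not change $z\cdot\Delta$, and subtracting $z(j_m)$ preserves membership in $C_P(r)$. If $z\in C_P(r)$ and $z(j_m)=0$, then
\[
z=\sum_{k=1}^{m-1}\bigl(s^{k-1}z(j_k)-s^kz(j_{k+1})\bigr)\,w^{P,k}
\]
with nonnegative coefficients. So (i) implies (ii). Each $u$ in (iii) has $u-\min u\in C_P(r)$, so (ii) implies (iii). Each $w^{P,k}$ is a limit of utility functions as in (iii), so (iii) implies (i).

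If $\Delta\neq0$, its first nonzero entry has a position $k\leq m-1$. That entry determines the sign of the $k$th partial sum for every $r$, and the signs of all later partial sums for small $r$.
\end{proof}

Since there are finitely many profiles, partial strategyproofness and LD-strategyproofness are equivalent on every domain.

To prove sufficiency, we fix $i$ and $P_{-i}$ and write $f(P)=\varphi_i(P,P_{-i})$. To construct counterexamples, we only specify a map $g$ from $\D$ to the zero-sum vectors. Such a map yields a mechanism in any setting. Agent 1 receives the lottery $x=(1/m,\ldots,1/m)+\eta\,g(P_1)$ for a small fixed $\eta>0$, and each other agent receives $(q-x)/(\sum_jq_j-1)$. This is feasible because $n\leq\sum_jq_j$. Only the report of agent 1 matters, so the $r$-constraint for $(P,P')$ holds if and only if $g(P)-g(P')\in K_P(r)$.

\begin{claim}\label{cl:path}
For distinct $P,P'\in\D$, there is a sequence $P=Q^0,\ldots,Q^L=P'$ in $\D$ such that, for each $k<L$, the pair $(Q^k,Q^{k+1})$ is critical and $Q^k$ is between $P$ and $Q^{k+1}$.
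\end{claim}

\begin{proof}
Let $d$ count the pairs of objects on which two orders disagree. If $Q$ is between $P$ and $P'$, then \eqref{eq:between} for sets of two objects gives $d(P,Q)+d(Q,P')=d(P,P')$.

Among the orders in $\D\setminus\{P'\}$ that are between $P$ and $P'$, choose $Q$ to minimize $d(Q,P')$. There is at least one candidate, namely $P$. Any third order in $\D$ between $Q$ and $P'$ would also be between $P$ and $P'$, and would be closer to $P'$. Hence $(Q,P')$ is critical. If $Q=P$, we are done. Otherwise we apply induction to $(P,Q)$, since $d(P,Q)<d(P,P')$.
\end{proof}

Finally, suppose that $Q$ arises from $Q'$ by moving an object $a$ up by one position. Then $a$ is the only object $j$ with $j\neq\best_{Q'}(T_Q(j))$. Therefore,
\begin{equation}\label{eq:swapbetween}
Q\text{ is between }P\text{ and }Q'\quad\Longleftrightarrow\quad a=\best_P(T_Q(a)).
\end{equation}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

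\paragraph{Statement 1 implies statement 2.}
Let $\varphi$ be locally LD-strategyproof, and let $Q,Q'$ be consecutive orders in the sequence from Claim \ref{cl:path}. Both $(Q,Q')$ and $(Q',Q)$ belong to $E$. Suppose that $\Delta=f(Q)-f(Q')$ is nonzero, with support $S$. The two LD-constraints give
\[
\Delta(\best_Q(S))>0>\Delta(\best_{Q'}(S)).
\]
So $\best_Q(S)\neq\best_{Q'}(S)$, and betweenness forces $\best_Q(S)=\best_P(S)$. Thus $\Delta$ is lexicographically nonnegative at $P$. This property is preserved by addition, so it holds for $f(P)-f(P')$.

\paragraph{Statement 2 implies statement 3.}
By Claim \ref{cl:cone}, an $r$-locally partially strategyproof mechanism is locally LD-strategyproof. It is then LD-strategyproof, and hence partially strategyproof.

\paragraph{Statement 3 implies statement 1.}
It suffices to prove the last assertion of the theorem. Fix a critical pair $(P,P')$. We first construct a map that satisfies all $r$-constraints and separates $P$ and $P'$ from the other orders in $\D$. We then perturb it at $P$.

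A \emph{test} is a triple of objects $\tau=(x,y,y')$ with $y\succ_Px$ and $y'\succ_{P'}x$, where $y=y'$ is allowed. Tests exist, because among any three objects one is best under neither $P$ nor $P'$. An order \emph{triggers} $\tau$ if it ranks $x$ above both $y$ and $y'$.

Neither $P$ nor $P'$ triggers any test. Every other $Q\in\D$ violates \eqref{eq:between} for some $S$, and so it triggers the test $(\best_Q(S),\best_P(S),\best_{P'}(S))$. Define
\[
\delta_\tau=\one_x-\tfrac12(\one_y+\one_{y'}),\qquad
g_\tau(Q)=\begin{cases}\delta_\tau&\text{if $Q$ triggers $\tau$,}\\0&\text{otherwise.}\end{cases}
\]

\begin{claim}\label{cl:test}
Let $w=w^{Q,k}$. If no object of $\tau$ is among the first $k$ objects of $Q$, then $w\cdot\delta_\tau=0$. Otherwise, $w\cdot\delta_\tau$ is strictly positive if $Q$ triggers $\tau$ and strictly negative if it does not. In particular,
\begin{equation}\label{eq:test}
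w\cdot g_\tau(Q)=\max\{0,\,w\cdot\delta_\tau\}.
\end{equation}
\end{claim}

\begin{proof}
The first case is immediate. In the second case, let $o=\best_Q(\{x,y,y'\})$, so that $w(o)>0$. If $o=x$, then $w\cdot\delta_\tau\geq(1-r)w(o)>0$. If $o\neq x$, then $w\cdot\delta_\tau\leq(r-\frac12)w(o)<0$.
\end{proof}

Choose a test $\tau^*$ whose best object under $P$ is ranked as low as possible in $P$. Then an initial segment of $P$ that contains an object of $\tau^*$ contains an object of every test. For $\varepsilon\in(0,1]$, set
\[
g(P)=\varepsilon\,\delta_{\tau^*},\qquad g(Q)=\sum_\tau g_\tau(Q)\quad\text{for }Q\neq P.
\]
We have $g(P')=0$, and the first nonzero entry of $\delta_{\tau^*}$ along $P$ is negative. So the LD-constraint for $(P,P')$ fails. We now check the other pairs.

Consider a true order $Q\neq P$, and let $w=w^{Q,k}$. Every value of $g$ has the form $\sum_\tau\lambda_\tau\delta_\tau$ with all $\lambda_\tau\in[0,1]$. By \eqref{eq:test}, $g(Q)$ maximizes the inner product with $w$ among all vectors of this form. Hence $g(Q)-g(Q')\in K_Q(r)$ for all $Q'\in\D$.

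Now consider the true order $P$ and a misreport $Q\in\D\setminus\{P,P'\}$, and let $w=w^{P,k}$. By Claim \ref{cl:test}, $w\cdot\delta_\tau\leq0$ for all tests, so $w\cdot g(Q)\leq0$. If the first $k$ objects of $P$ include no object of $\tau^*$, then $w\cdot g(P)=0\geq w\cdot g(Q)$. Otherwise, $w\cdot\delta_\tau<0$ for all tests. Since $Q$ triggers at least one, $w\cdot g(Q)<0$, and so $w\cdot g(P)\geq w\cdot g(Q)$ for small $\varepsilon$. There are finitely many choices of $Q$ and $k$, so one $\varepsilon$ works for all of them. \qed

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}

Fix distinct $P,P'\in\D$. As in Carroll (2012), we write $f(P)-f(P')$ as a telescoping sum and show that no step benefits the agent. Each summand is $\Delta=f(Q)-f(Q')$ for a critical pair $(Q,Q')$, so that
\begin{equation}\label{eq:step}
\Delta\in K_Q(r)\quad\text{and}\quad-\Delta\in K_{Q'}(r).
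\end{equation}
It suffices to show that each summand lies in $K_P(\rho)$. For parts 1 and 2, we use the sequence from Claim \ref{cl:path}, and the result follows from Claims \ref{cl:general} and \ref{cl:swap}, respectively.

\subsection*{Part 1: Arbitrary Critical Pairs}

\begin{claim}\label{cl:general}
If $Q$ is between $P$ and $Q'$ and \eqref{eq:step} holds, then $\Delta\in K_P(\rho)$ for $\rho=1/(s^{m-1}+s)=r^{m-1}/(1+r^{m-2})$.
\end{claim}

\begin{proof}
Fix $u\in C_P(\rho)$. We construct vectors $z$ and $v$ with
\begin{equation}\label{eq:certificate}
z\cdot\Delta\geq0,\qquad v\cdot\Delta\leq0,\qquad(u+v-z)\cdot\Delta\geq0.
\end{equation}
These inequalities imply $u\cdot\Delta\geq0$, which proves the claim.

Say that an object $x$ has \emph{type $P$} if $x=\best_P(T_Q(x))$, and \emph{type $Q'$} otherwise. By betweenness, an object $x$ of type $Q'$ equals $\best_{Q'}(T_Q(x))$. Equivalently,
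\begin{equation}\label{eq:type}
x\text{ has type }Q'\text{ and }y\succ_{Q'}x\quad\Longrightarrow\quad y\succ_Qx.
\end{equation}
Let $X$ and $Y$ be the sets of objects on which $\Delta$ is positive and negative, respectively. Put $\pi(j)=\min\{\rank_Q(j),m-1\}$ and $\pi'(j)=\rank_{Q'}(j)$. With the convention $\max\emptyset=0$, define
\begin{align*}
z(j)&=\max\bigl\{s^{\pi(y)-\pi(j)}\,(u(y)+v(y)) : y\in Y,\ j\succeq_Qy\bigr\},\\
v(j)&=\max\bigl\{s^{\pi'(x)-\pi'(j)}\,z(x) : x\in X\text{ of type }Q',\ j\succeq_{Q'}x\bigr\}.
\end{align*}
This is not circular. For $j\in X$, the formula for $z(j)$ refers only to objects strictly below $j$ in $Q$. For $j\in Y$, the same holds for $v(j)$ by \eqref{eq:type}. So $z$ on $X$ and $v$ on $Y$ are determined recursively from the bottom of $Q$, and they determine all other values.

The function $s^{\pi'(j)}v(j)$ is nonnegative and nonincreasing along $Q'$, so $v\in C_{Q'}(r)$. Likewise, $s^{\pi(j)}z(j)$ is nonincreasing along $Q$. Thus $z$ falls by at least the factor $r$ at every step except the last, where it does not increase. It follows that $z-\min z\in C_Q(r)$. By \eqref{eq:step} and Claim \ref{cl:cone}, the first two inequalities in \eqref{eq:certificate} hold.

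By construction, $z(y)\geq u(y)+v(y)$ for $y\in Y$, and $z(x)\leq v(x)$ for $x\in X$ of type $Q'$. The third inequality therefore holds term by term once we show that
\begin{equation}\label{eq:goal}
z(x)\leq u(x)\quad\text{for all }x\in X\text{ of type }P.
\end{equation}

Fix such an $x$ with $z(x)>0$. Follow the maximizers in the two formulas until reaching an object of $Y$ at which $v$ vanishes. This gives a chain
\[
x=x_1\succ_Qy_1\succ_Qx_2\succ_Q\cdots\succ_Qx_t\succ_Qy_t,
\]
in which $x_2,\ldots,x_t$ have type $Q'$ and $y_h\succ_{Q'}x_{h+1}$ for $h<t$. Along this chain,
\[
z(x)=\sum_{p=1}^ts^{\ell_p}u(y_p),\qquad
\ell_p=\sum_{h\leq p}\bigl(\pi(y_h)-\pi(x_h)\bigr)+\sum_{h<p}\bigl(\pi'(x_{h+1})-\pi'(y_h)\bigr).
\]
Let $k_p=\rank_P(y_p)-\rank_P(x)$. Since $x$ has type $P$, the numbers $k_1,\ldots,k_t$ are distinct positive integers. We show that
\begin{equation}\label{eq:length}
\ell_p\leq m-2+k_p.
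\end{equation}
Let $o^*$ be the last object of $Q$. Then $\ell_p$ is the sum of the sizes of the sets
\begin{align*}
I_h&=\{o\neq o^*: x_h\succ_Qo\succeq_Qy_h\},&&h\leq p,\\
J_h&=\{o: y_h\succ_{Q'}o\succeq_{Q'}x_{h+1}\},&&h<p.
\end{align*}
The sets $I_h$ are pairwise disjoint. So are the sets $J_h$, because $x_{h+1}$ has type $Q'$ and hence $x_{h+1}\succ_{Q'}y_{h+1}$. By \eqref{eq:type}, each $o\in J_h$ satisfies $o\succeq_Qx_{h+1}\succ_Qy_p$. So none of the sets contains $o^*$, and their union has at most $m-1$ elements.

It remains to bound the number of objects that are counted twice. If $o\in J_h$ has type $Q'$, then \eqref{eq:type} gives $y_h\succ_Qo\succeq_Qx_{h+1}$, and $o$ belongs to none of $I_1,\ldots,I_p$. An object $o$ that is counted twice therefore has type $P$ and satisfies $x\succ_Qo\succ_Qy_p$. As both $x$ and $o$ have type $P$, we get $x\succ_Po\succ_Py_p$. There are at most $k_p-1$ such objects, which proves \eqref{eq:length}.

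Finally, $u(y_p)\leq\rho^{k_p}u(x)$ and $s\rho=1/(s^{m-2}+1)$. Since the $k_p$ are distinct,
\[
z(x)\leq u(x)\,s^{m-2}\sum_{k=1}^\infty(s\rho)^k=u(x).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection*{Part 2: Swaps}

Suppose that $(Q,Q')$ is a swap, and write
\begin{equation}\label{eq:swap}
Q:\cdots\succ a\succ b\succ c_1\succ\cdots\succ c_t,\qquad
Q':\cdots\succ b\succ a\succ c_1\succ\cdots\succ c_t,
\end{equation}
where $0\leq t\leq m-2$. By \eqref{eq:step}, the partial sums of $\Delta$ over the common initial segment are both nonnegative and nonpositive. So $\Delta$ vanishes on that segment. The next partial sums show that $A=\Delta(a)$ and $B=-\Delta(b)$ are nonnegative.

\begin{claim}\label{cl:swap}
If $(Q,Q')$ is a swap, $Q$ is between $P$ and $Q'$, and \eqref{eq:step} holds, then $\Delta\in K_P(r^{m-1})$.
\end{claim}

\begin{proof}
Let $\mu$ be the sum of the positive entries of $\Delta$. The negative entries then sum to $-\mu$. We first show that
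\begin{equation}\label{eq:mass}
\mu\leq s^{m-1}A.
\end{equation}
If $t=0$, then $\mu=A$. Otherwise, put $H_l=\sum_{h=1}^lr^{h+1}\Delta(c_h)$. The remaining partial sums in \eqref{eq:step} give
\[
-(A-rB)\leq H_l\leq B-rA\qquad\text{for }l=0,\ldots,t-1.
\]
Since $H_0=0$, we have $B\leq sA$. Hence $H_0,\ldots,H_{t-1}$ lie in an interval of length
\[
W=(1-r)(A+B)\leq(s-r)A.
\]
Choose $\sigma\in\{-1,1\}$ with $\sigma\Delta(c_t)\leq0$, and let $p_l=\max\{0,\sigma(H_l-H_{l-1})\}$ for $1\leq l\leq t-1$. Each $p_l$ is at most $W$, and so is each sum $p_l+p_{l-1}$. We compute $\mu$ from the positive entries of $\sigma\Delta$ and group the indices $l$ in consecutive pairs, starting from $t-1$. This gives
\[
\mu\leq\max\{A,B\}+\sum_{l=1}^{t-1}s^{l+1}p_l
\leq sA+(s-r)A\,(s^t+s^{t-2}+\cdots),
\]
where the last sum runs over exponents that are at least $2$ and is empty if $t=1$. Because $(s-r)s^k=s^{k+1}-s^{k-1}$, the second term is at most $(s^{t+1}-s)A$. Thus $\mu\leq s^{t+1}A$, which implies \eqref{eq:mass}.

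By \eqref{eq:swapbetween}, $P$ ranks $a$ above $b,c_1,\ldots,c_t$, and so above every object on which $\Delta$ is negative. For $u\in C_P(r^{m-1})$, we obtain
\[
u\cdot\Delta\geq u(a)A-r^{m-1}u(a)\,\mu\geq0.\qedhere
\]
\end{proof}

\subsection*{Part 3: Closed Domains}

Here we use the canonical transition of Mennle and Seuken (2020). Starting from $P$, it moves the first choice of $P'$ to the top by swaps, then moves the second choice of $P'$ to the second position, and so on.

At every stage, the objects already placed and the moving object are best in their tails under $P'$. Every other object is best in its tail under $P$. So all orders in the transition are between $P$ and $P'$, and they belong to $\D$. In particular, $(P,P')$ can be critical only if it is a swap.

Each step of the transition is a swap within $\D$, so it is critical and satisfies \eqref{eq:step}. It has the form \eqref{eq:swap} with $a\succ_Pb$ and $a\succ_Pc_1\succ_P\cdots\succ_Pc_t$. Given $u\in C_P(r^2)$, let $z$ agree with $u$ on $a,c_1,\ldots,c_t$, and put $z(b)=r\,u(a)$. Above $a$, let $z$ grow by the factor $s$ per position. Then $z\in C_Q(r)$, because $u(c_1)\leq r^2u(a)$ if $t\geq1$. Since $\Delta$ vanishes above $a$,
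\[
u\cdot\Delta=z\cdot\Delta+\bigl(r\,u(a)-u(b)\bigr)B\geq0.
\]
Thus $\Delta\in K_P(r^2)$, which completes the proof of Theorem \ref{thm:bound}. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

\paragraph{Part 1.}
Name the objects $a,b_1,\ldots,b_{m-2},c$. Let $\D$ consist of the $m$ orders
\begin{align*}
P^k&:\ a\succ b_1\succ\cdots\succ b_k\succ c\succ b_{k+1}\succ\cdots\succ b_{m-2},\qquad k=0,\ldots,m-2,\\
P^{m-1}&:\ b_1\succ a\succ b_2\succ\cdots\succ b_{m-2}\succ c.
\end{align*}
The swaps in $\D$ are the pairs with consecutive indices.

Let $l\geq k+2$. If $l\leq m-2$, then $P^{l-1}$ arises from $P^l$ by moving $c$ up, and $c$ is best in $\{c,b_l,\ldots,b_{m-2}\}$ under $P^k$. If $l=m-1$, then $P^{l-1}$ arises by moving $a$ up, and $a$ is the first choice of $P^k$. In both cases, $P^{l-1}$ is between $P^k$ and $P^l$ by \eqref{eq:swapbetween}. So all critical pairs are swaps.

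Since $m\geq4$, the objects $b_1$ and $b_{m-2}$ are distinct. Define a zero-sum vector by
\[
\Delta=\one_a-s\,\one_{b_1}+(s^{m-1}-s^{m-3})\,\one_{b_{m-2}}-\gamma\,\one_c,\qquad
\gamma=s^{m-1}-s^{m-3}-s+1.
\]
Let $g(P^k)=\Delta$ for $k\leq m-2$, and let $g(P^{m-1})=0$. The only swaps that change $g$ are those between $P^{m-2}$ and $P^{m-1}$. The partial sums of $\Delta$ along $P^{m-2}$ take the values $1$, $0$, and $s-r$. The partial sums of $-\Delta$ along $P^{m-1}$ take the values $s$, $s-r$, and $0$. So the mechanism is $r$-locally partially strategyproof.

The order $P^0$ begins with $a\succ c$, so the $\rho$-constraint for $(P^0,P^{m-1})$ requires $1-\rho\gamma\geq0$. Since
\[
\gamma=s^{m-1}(1-r^2-r^{m-2}+r^{m-1})\geq s^{m-1}(1-2r^2)>0,
\]
this fails for every $\rho>r^{m-1}/(1-2r^2)$.

\paragraph{Part 2.}
Let $m=2t$ with $t\geq2$, and let $\D$ consist of
\begin{align*}
P&:\ x_1\succ y_1\succ y_2\succ\cdots\succ y_t\succ x_2\succ\cdots\succ x_t,\\
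Q&:\ x_1\succ y_1\succ x_2\succ y_2\succ\cdots\succ x_t\succ y_t,\\
P'&:\ y_1\succ x_2\succ y_2\succ\cdots\succ x_t\succ y_t\succ x_1.
\end{align*}
The order $Q$ takes the first choice of $P$ and then follows $P'$, so it is between them. Hence $E=\{(P,Q),(Q,P),(Q,P'),(P',Q)\}$ contains all critical pairs.

Let $g(P)=g(Q)=\Delta=\sum_{h=1}^t(\one_{x_h}-\one_{y_h})$ and $g(P')=0$. For $r=1$, the partial sums of $\Delta$ along $Q$ alternate between $1$ and $0$, as do those of $-\Delta$ along $P'$. So the mechanism is locally SD-strategyproof. The $\rho$-constraint for $(P,P')$ requires $\rho+\rho^2+\cdots+\rho^t\leq1$. For $\rho>1/2$, this fails when $t$ is large. \qed

\section{Proofs of Proposition \ref{prop:sp} and Remark \ref{rem:range}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:sp}]
Let $P:1\succ\cdots\succ m$ and $R:m\succ\cdots\succ1$.

For part 1, note that $R$ is the only single-peaked order with first choice $m$. So the only swap available from $R$ exchanges $m$ and $m-1$. Let
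\[
g(R)=\one_m-\one_{m-1}+\varepsilon(\one_1-\one_2),
\]
and let $g$ vanish elsewhere. For $\varepsilon=0$, all partial sums in the two nontrivial local constraints are at least $1-r>0$. These constraints therefore hold for small $\varepsilon>0$. But an agent with order $P$ obtains its first choice with higher probability by reporting $R$.

For part 2, let $P'\neq P$ be single-peaked, so that $2\succ_{P'}1$. We show that $(P,P')$ is critical if and only if $1$ immediately follows $2$ in $P'$.

If it does not, then moving $1$ up by one position gives a third single-peaked order. This order is between $P$ and $P'$ by \eqref{eq:swapbetween}.

If it does, let $Q\neq P$ be single-peaked and between $P$ and $P'$. Each object above $1$ in $Q$ has $1$ in its tail, so it must be best in that tail under $P'$. These objects therefore form an initial segment of $P'$, in the same order. The segment contains $2$ but not $1$, so it ends with $2$. Thus $Q$ and $P'$ agree up to and including object $1$. Both list the remaining objects in increasing order, so $Q=P'$.

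Deleting object $1$ puts these orders $P'$ in bijection with the $2^{m-2}$ single-peaked orders on $\{2,\ldots,m\}$.
\end{proof}

\begin{proof}[Example for Remark \ref{rem:range}]
Let $\D$ consist of the five orders
\[
P=abcde,\quad P'=cbade,\quad Q=bacde,\quad R=abced,\quad R'=cbaed.
\]
The pair $(P,P')$ is critical, because $Q$ starts with $b$, while $R$ and $R'$ rank $e$ above $d$. Let $E$ contain all other ordered pairs, let $r^2+r^3>1$, and suppose that $\varphi$ is $r$-locally partially strategyproof. By Claim \ref{cl:cone}, it suffices to verify the LD-constraint for $(P,P')$.

The lotteries $f(P)$ and $f(R)$ agree on $a,b,c$, since the two orders share this initial segment. The same holds for $f(P')$ and $f(R')$. If $f(P)$ and $f(P')$ differ on $\{a,b,c\}$, then the constraint for $(R,R')$ gives the result.

Otherwise, let $\Delta=f(Q)-f(P)$. The constraints for $(P,Q)$ and $(P',Q)$ give $\Delta(a)\leq-r\Delta(b)$ and $\Delta(c)\leq-r\Delta(b)$. The constraint for $(Q,P)$ gives $\Delta(b)\geq0$ and
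\[
0\leq\Delta(b)+r\Delta(a)+r^2\Delta(c)\leq(1-r^2-r^3)\,\Delta(b).
\]
Hence $\Delta(b)=0$, and then $\Delta(a)=\Delta(c)=0$. The constraints for $(P,Q)$ and $(Q,P')$ now show that the probabilities of object $d$ satisfy $f_d(P)\geq f_d(Q)\geq f_d(P')$. So $f(P)-f(P')$ is lexicographically nonnegative at $P$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Carroll, G. (2012). When are local incentive constraints sufficient? \emph{Econometrica} 80(2), 661--686.
\item Cho, W. J. (2016). Incentive properties for ordinal mechanisms. \emph{Games and Economic Behavior} 95, 168--177.
\item Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. \emph{Econometrica} 46(2), 317--330.
\item Kemeny, J. G. (1959). Mathematics without numbers. \emph{Daedalus} 88(4), 577--591.
\item Korte, B., L. Lov\'asz, and R. Schrader (1991). \emph{Greedoids}. Springer.
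\item Kumar, U., and S. Roy (2025). On the equivalence of strategy-proofness and directed local strategy-proofness under preference extensions. MPRA Paper 124676.
\item Kumar, U., S. Roy, A. Sen, S. Yadav, and H. Zeng (2021). Local-global equivalence in voting models: A characterization and applications. \emph{Theoretical Economics} 16, 1195--1220.
\item Mennle, T., and S. Seuken (2020). Local sufficiency for partial strategyproofness. arXiv:2007.07088.
\item Mennle, T., and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. \emph{Journal of Economic Theory} 191, 105144.
\item Panda, A., A. Pramanik, and R. Saxena (2025). Local strategy-proofness and dictatorship. arXiv:2507.00913.
\item Sato, S. (2013). A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one. \emph{Journal of Economic Theory} 148(1), 259--278.
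\end{list}

\end{document}
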